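# The Causal Limit of a Least Action Principle Can Anticipate the Entire Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laws of online learning can be obtained by minimizing an exponentially weighted action over whole trajectories and letting the time scale of the weight tend to zero. This limit is expected to remove all dependence on future data, and is called the causal limit. We determine for which moduli of continuity $\omega$ of the force this is true: causality is guaranteed exactly when $\int_0^1 dr/\sqrt{r\omega(r)}=\infty$. For every other modulus and every compact class of signals, we construct a potential with two weights whose value at any positive time determines the entire future signal. For $\alpha$-Hölder forces and $n\ge3$ weights, the largest number of future bits that can be read from the trajectory at resolution $r$ is of exact order $n\,r^{-(1-\alpha)/2}$. For sufficiently smooth signals, the future input can even be a Lipschitz function of the past weights. The results hold with and without dissipation, for every choice of global minimizers and subsequences.

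## 1 Introduction

An agent that learns from a stream of data must set its weights at time $t$ using only what it has already observed. A differential equation with Cauchy data appears to meet this requirement automatically. The standard example is the heavy ball equation
$$\ddot q+\eta\dot q+\nabla U(q,t,v(t))=0,\qquad \eta\ge0, \tag{1}$$
where $q\in\mathbb R^n$ collects the weights, $v$ is the signal and $U$ is the loss. A minimum principle, by contrast, compares entire trajectories, so its minimizers have access to the entire signal.

Betti and Gori [4] propose to reconcile the two descriptions through the principle of Liero and Stefanelli [8]. One minimizes an action weighted by $e^{-t/\varepsilon}$ and then lets $\varepsilon\to0$. They point to the recovery of causality as an advantage of this procedure. As a first step towards extending it from autonomous $C^1$ potentials to potentials driven by an input, they prove that minimizers exist.

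We ask how far this extension can go. Data lying one unit of time ahead carry the relative weight $e^{-1/\varepsilon}$, and the limits of the minimizers do solve (1). However, if (1) has several solutions, the minimization chooses among them, and an exponentially small contribution is enough to break a tie. We show that the whole future can be transmitted in this way, and we measure how much of it remains visible at finite precision (Table 1).

| Modulus of $\nabla U$ | Behaviour of the limit | Result |
|---|---|---|
| $\int_0^1dr/\sqrt{r\omega(r)}=\infty$ | always causal | Theorem 1(a) |
| $\int_0^1dr/\sqrt{r\omega(r)}<\infty$ | can encode the whole signal at every $t>0$ | Theorem 1(b) |
| $\omega(r)=Ar^\alpha$ | order $nt_0\sqrt A\,r^{-(1-\alpha)/2}$ future bits can be visible on $[0,t_0]$ at resolution $r$, and no more | Theorem 2 |

*Table 1. Regularity of the force and dependence on the future.*

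Section 2 recalls the variational principle and earlier work. Section 3 finds the threshold for causality. Section 4 proves matching bounds for Hölder forces, and Section 5 discusses the scope of the results.

## 2 Lagrangian Mechanics and the Causal Limit

Exponentially weighted actions for second order evolutions go back to a conjecture of De Giorgi, addressed by Stefanelli [13] and by Serra and Tilli [12]. Liero and Stefanelli [8] proved convergence to Newton's law, along subsequences, for autonomous $C^1$ potentials bounded from below. They also observed that the principle can select among non-unique solutions. Time-dependent forcing was treated by Tentarelli and Tilli [14] and by Mainini and Percivale [9, 10]. The name *causal limit* is standard in this literature; see [1].

These convergence results identify the equation solved by the limit, and our examples are consistent with them. Our question is whether the selected solution is a non-anticipating function of the input. We know of no earlier example or bound on this question.

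Fix $T>0$ and normalize the mass to one. A *signal* is a function $v\in C([0,T];\mathbb R^m)$. We consider
$$\mathsf W_\varepsilon(q)=\int_0^Te^{-t/\varepsilon}\Big(\frac{\varepsilon^2}{2}|\ddot q|^2+\frac{\varepsilon\eta}{2}|\dot q|^2+U(q,t,v(t))\Big)dt \tag{2}$$
on the functions $q\in H^2((0,T);\mathbb R^n)$ that are at rest at time $0$. Throughout, *at rest at $t$* means $q(t)=\dot q(t)=0$. To obtain the form $U(q,u(t))$ of [4], use the time-stamped input $u=(1+t,v)$. A cutoff in the first component of $u$ then gives the normalization $U(\cdot,0)\equiv0$ required there.

A potential is *admissible* if $U$ and $\nabla U=\nabla_qU$ are bounded and continuous. Minimizers then exist by the direct method, as in [4]. A *modulus* is a continuous, concave, increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. We say that $U$ *has modulus $\omega$* if
$$|\nabla U(q,t,v)-\nabla U(q',t,v)|\le\omega(|q-q'|).$$
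We write $\mathcal L(v)$ for the set of all uniform limits of minimizers along sequences $\varepsilon\to0$, and $\|\cdot\|_t$ for the supremum norm on $[0,t]$.

**Dissipative dynamics.** One formula will cover all values of $\eta$. Given a bounded force $F$, we say that $q$ *responds to $F$* on $[t_*,T]$ if
$$\int_{t_*}^Te^{-t/\varepsilon}\big(\varepsilon^2\ddot q\cdot\ddot h+\varepsilon\eta\,\dot q\cdot\dot h-F\cdot h\big)dt=0 \tag{3}$$
for every $h\in H^2$ at rest at $t_*$. By the Lax–Milgram lemma, there is exactly one response with a given state $(q,\dot q)$ at $t_*$. A minimizer responds to $F(t)=-\nabla U(q(t),t,v(t))$ on every such interval.

Let $\lambda\in[0,\eta]$ solve $\lambda+\varepsilon\lambda^2=\eta$. Put $y=\ddot q+\lambda\dot q$ and $w=(1+\varepsilon\lambda)y-\varepsilon\dot y$. The differential equation and natural boundary conditions contained in (3) are
$$w-\varepsilon\dot w=F,\qquad w(T)=0,\qquad y(T)=\lambda\dot q(T).$$
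Extending $F$ by zero beyond $T$ and integrating backwards gives
$$\ddot q+\lambda\dot q=K\star F+\lambda\dot q(T)e^{-(\lambda+1/\varepsilon)(T-t)},\qquad (K\star F)(t)=\int_0^\infty K(r)F(t+r)\,dr, \tag{4}$$
where $K(r)=\varepsilon^{-2}e^{-r/\varepsilon}\int_0^re^{-\lambda s}ds$. For $r>0$,
$$0<K(r)\le\varepsilon^{-1}e^{-r/(2\varepsilon)},\qquad \int_0^\infty K=\frac1{1+\varepsilon\lambda}. \tag{5}$$
Hence $\|\dot q\|_\infty\le|\dot q(t_*)|+T\|F\|_\infty+\varepsilon\eta\|\dot q\|_\infty$. For small $\varepsilon$ it follows that
$$\|q\|_{W^{2,\infty}}\le C\big(|q(t_*)|+|\dot q(t_*)|+\|F\|_\infty\big). \tag{6}$$
Thus minimizers are precompact in $C^1$ as $\varepsilon\to0$. Passing to the limit in (4) shows that $\mathcal L(v)$ is a nonempty set of classical solutions of (1).

## 3 Anticipation with time-dependent potentials

We start from a potential with many tied minimizers and let the signal break the tie. An admissible potential $V(q,t)$, independent of the signal, *branches into* a compact set $M\subset C([0,T];\mathbb R^n)$ if its set $M_\varepsilon$ of minimizers tends to $M$ in the Hausdorff distance $d_H$. A sum of such potentials in separate variables branches into the product of the corresponding sets.

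**Lemma 1.** *Suppose that $V$ branches into $M$, and let $Z\subset\mathbb R^n\times\mathbb R\times\mathbb R^m$ be compact. Set*
$$M(v)=\{q\in M:(q(t),t,v(t))\in Z\text{ for all }t\in[0,T]\}.$$
*There is a smooth $P\ge0$, with arbitrarily small $C^2$ norm, such that for $U=V+P$ we have $\mathcal L(v)\subset M(v)$ whenever $M(v)\ne\emptyset$.*

*Proof.* Let $\mathsf W^V_\varepsilon$ be the action of $V$. For large $j$ put $\mu_j=1/j+\sup_{\varepsilon\le1/j}d_H(M_\varepsilon,M)$, so that $\mu_j\to0$. There is $\gamma_j>0$ such that, for $\varepsilon\in[\frac1{j+1},\frac1j]$,
$$\mathsf W^V_\varepsilon(q)\le\min\mathsf W^V_\varepsilon+\gamma_j\quad\Longrightarrow\quad\operatorname{dist}(q,M)\le\mu_j.$$
Otherwise, weak compactness in $H^2$ and lower semicontinuity would give an exact minimizer, for some $\varepsilon$ in this interval, at distance at least $\mu_j$ from $M$. We may assume $\gamma_j\le e^{-(j+1)T}/j$.

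Following Whitney's construction of smooth functions with a prescribed zero set, take $P=\sum_i c_iP_i$. Here $c_i>0$, and the $P_i$ are smooth bumps with values in $[0,1]$, compactly supported outside $Z$, whose positivity sets cover the complement of $Z$. The support of $P_i$ meets the $\mu_j$-neighbourhood of $Z$ for only finitely many $j$. Require $c_i\le2^{-i}\gamma_j$ for those $j$, and make $\sum_i c_i\|P_i\|_{C^{i+2}}$ as small as desired. Then $P^{-1}(0)=Z$, and $P\le\gamma_j$ within distance $\mu_j$ of $Z$.

Let $\varepsilon\in[\frac1{j+1},\frac1j]$ and let $q_\varepsilon$ be a minimizer for $U$. Comparison with an element of $M_\varepsilon$ within $\mu_j$ of $M(v)$ gives
$$\big(\mathsf W_\varepsilon^V(q_\varepsilon)-\min\mathsf W^V_\varepsilon\big)+\int_0^Te^{-t/\varepsilon}P(q_\varepsilon,t,v)\,dt\le\gamma_j.$$
Hence $\operatorname{dist}(q_\varepsilon,M)\le\mu_j$ and $\int_0^TP(q_\varepsilon,t,v)\,dt\le1/j$. Every limit therefore lies in $M(v)$. ∎

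Our first source of ties is a version of Norton's dome [11]. It is available when
$$\int_0^1\frac{dr}{\sqrt{r\omega(r)}}<\infty. \tag{7}$$

**Lemma 2.** *Under (7), there is an admissible potential on $\mathbb R^2$ with modulus $\omega$ that branches into $\{\rho e:e\in S^1\}$, for a function $\rho$ that is positive on $(0,T]$.*

*Proof.* Put $g=\omega/4$ on $[0,1]$ and $g(r)=g(1)/r^2$ for $r\ge1$. Let $G(r)=\int_0^rg$ and take the potential $-G(|z|)$. By concavity of $\omega$, the radial and angular variations of its gradient between $z$ and $z'$ are each at most $\omega(|z-z'|)/2$.

*Radial motion.* Let $z$ be a minimizer and $\rho_\varepsilon(t)=\int_0^t|\dot z|$. Replacing $z$ by $\rho_\varepsilon e$ does not increase the kinetic terms, and $\rho_\varepsilon\ge|z|$. Since $G$ is strictly increasing, minimality forces $\rho_\varepsilon=|z|$. Thus $z=\rho_\varepsilon e$ for a fixed $e$. All rotations of $z$ are minimizers too.

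*Immediate departure.* Concavity and (7) give $\omega(r)/r\to\infty$ as $r\to0$. The competitor $ct^2e$ therefore has negative action for small $c>0$, so $\rho_\varepsilon\not\equiv0$. By (4),
$$\ddot\rho_\varepsilon+\lambda\dot\rho_\varepsilon\ge K\star g(\rho_\varepsilon)>0\quad\text{on }[0,T),$$
and so $\rho_\varepsilon>0$ on $(0,T]$.

By (6), there is $t_1>0$, independent of small $\varepsilon$, with $\rho_\varepsilon\le1$ on $[0,2t_1]$. Monotonicity gives $K\star g(\rho_\varepsilon)\ge g(\rho_\varepsilon)/2$ on $[0,t_1]$. There we have $\frac d{dt}(e^{2\lambda t}\dot\rho_\varepsilon^2)\ge\frac d{dt}G(\rho_\varepsilon)$, and hence
$$\int_0^{\rho_\varepsilon(t)}\frac{dr}{\sqrt{G(r)}}\ge e^{-\eta T}t.$$
Since $G(r)\ge r\omega(r)/8$ on $[0,1]$, condition (7) shows that every limit $\rho$ is positive on $(0,T]$.

*Uniqueness of the profile.* The limit solves $\ddot\rho+\eta\dot\rho=g(\rho)$, so $\dot\rho>0$ for $t>0$. As a function of position, $E=\dot\rho^2/2$ solves $E'=g-\eta\sqrt{2E}$ with $E(0)=0$. The right side is nonincreasing in $E$, so $E$ is unique. The relation $t=\int_0^{\rho(t)}(2E)^{-1/2}$ then determines $\rho$. ∎

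**Proposition 1.** *Assume (7). Let $V(x,t)$, with $x\in\mathbb R^l$ and $l\ge0$, have modulus $\omega/2$ and branch into $M$. Let $\mathcal R\subset M\times C([0,T];\mathbb R^m)$ be nonempty and compact. Then there are an admissible $U$ on $\mathbb R^{l+2}$ with modulus $\omega$, a compact set $\mathcal C\subset S^1$ and a continuous surjection $D:\mathcal C\to\mathcal R$ with the following property. For every signal $v$ occurring in $\mathcal R$, each element of $\mathcal L(v)$ has the form $(x,\rho e)$, with $e\in\mathcal C$ and $D(e)=(x,v)$.*

*Proof.* Every nonempty compact metric space is a continuous image of the Cantor set [6]. This provides $\mathcal C$ and $D$. Add to $V$ the potential of Lemma 2 for the modulus $\omega/4$, in two new variables. Apply Lemma 1 with
$$Z=\{(x(t),\rho(t)e,t,v(t)):e\in\mathcal C,\ (x,v)=D(e),\ 0\le t\le T\}.$$
Since $\rho(t)e$ determines $e$ for $t>0$, the set $M(v)$ consists exactly of the stated trajectories. A sufficiently small $C^2$ norm gives $P$ the modulus $\omega/4$. ∎

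*Remark 1.* If $\mathcal R$ is finite or a Cantor set, $D$ can be chosen bijective. If moreover each signal occurs in only one pair of $\mathcal R$, then $\mathcal L(v)$ is a singleton and the whole family of minimizers converges.

We can now state the threshold for causality.

**Theorem 1.** *Let $\omega$ be a modulus and $\eta\ge0$.*

*(a) If (7) fails, then for every admissible $U$ with modulus $\omega$ the minimizers converge. For each $t$, their limit on $[0,t]$ depends only on $v|_{[0,t]}$.*

*(b) If (7) holds, then for every nonempty compact set $\mathcal S$ of signals there are an admissible $U$ on $\mathbb R^2$ with modulus $\omega$ and a continuous map $D$ from a compact subset of $S^1$ onto $\mathcal S$ such that*
$$v=D\big(q(t)/|q(t)|\big)\qquad\text{for all }v\in\mathcal S,\ q\in\mathcal L(v),\ t\in(0,T].$$

*Proof.* Part (b) is Proposition 1 with $l=0$. Part (a) is the classical Osgood argument. Let $q,q'$ solve (1), starting at rest, for signals that agree on $[0,t_0]$. On this interval,
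$$|q-q'|(t)\le y(t):=\int_0^t(t-s)\,\omega(|q-q'|(s))\,ds.$$
Thus $\ddot y\le\omega(y)$ and $\dot y\ge0$, which gives $\dot y^2\le2y\omega(y)$. Since (7) fails, $y\equiv0$. ∎

For example, if $\omega(r)$ behaves like $r\log^\gamma(1/r)$ near zero, causality is guaranteed exactly for $\gamma\le2$. In (b), the signals may all be smooth and coincide until arbitrarily close to $T$.

## 4 Sharp bounds for Hölder forces

Theorem 1 stores the future in one angle, which reveals only $O(\log(1/r))$ bits at resolution $r$. We now show that polynomially many bits can be visible. From here on $\omega(r)=Ar^\alpha$, with $A>0$ and $0<\alpha<1$.

We shall make one weight perform a sequence of pulses whose signs can be chosen independently. The difficulty is that the sign patterns must be tied at positive $\varepsilon$: an oscillation left over from one pulse could bias the next far more than the future does. We therefore force the minimizers to come *exactly* to rest between pulses.

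Fix the integer $p=\lceil30/(1-\alpha)\rceil$.

**Lemma 3.** *There is $L>0$ such that, for each $\nu\in[0,1]$, there are $f\in C(\mathbb R)$ and $\phi\in C^2(\mathbb R)$ supported in $[0,L]$ with the following properties. Here $\delta(s)=\operatorname{dist}(s,\mathbb R\setminus(0,L))$, and the constants depend only on $\alpha$.*

1. *$\phi''+\nu\phi'=f$ and $\max|\phi|=1/2$.*
2. *$|f|\le C\delta^p$, $|\phi'|\le C\delta^{p+1}$ and $|\phi|\le C\delta^{p+2}$. On $\operatorname{supp}f$, also $|\phi|\ge c\delta^{p+2}$.*
3. *$f(s)/s^p$ has a positive limit as $s\downarrow0$.*
4. *$\int f=0$, and $\int e^{\mu s}f(s)\,ds=O(|\mu-\nu|^{p+2})$ as $\mu\to\nu$.*

*Proof.* Let $S$ be the delay operator $Sy(s)=y(s-1)$, and put $Q=(1-S)(1-e^{-\nu}S)^{p+2}$. Set
$$B(s)=\int_0^{s_+}e^{-\nu r}dr,\qquad\chi(s)=\big(s(\kappa-s)\big)_+^p,\qquad f=Q\chi,\qquad\phi=(QB)*\chi,$$
where $\kappa\in(0,1/2)$ is small. Since $B$ is a fundamental solution, $\phi''+\nu\phi'=f$. Property 3 is immediate. Property 4 follows from
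$$\int e^{\mu s}f=(1-e^\mu)(1-e^{\mu-\nu})^{p+2}\int e^{\mu s}\chi.$$

The function $(1-S)(1-e^{-\nu}S)B$ is supported in $[0,2]$ and equals $B(1)$ at $1$. Hence $QB$ is supported in $[0,p+3]$, and
$$QB(j)=\binom{p+1}{j-1}(-e^{-\nu})^{j-1}B(1)\ne0\qquad(1\le j\le p+2).$$
It is Lipschitz uniformly in $\nu$, and its one-sided slopes at the endpoints have absolute values $1$ and $e^{-\nu(p+2)}$.

Take $L=p+3+\kappa$. The support of $f$ lies in the intervals $[j,j+\kappa]$, $0\le j\le p+3$. If $\kappa$ is small, uniformly in $\nu$, then $|\phi|\ge c$ on the interior ones. On the first and last, $|\phi|$ is comparable to $\int_0^\delta(\delta-r)\chi(r)\,dr$, and hence to $\delta^{p+2}$. The upper bounds follow by integrating the equation from the nearer endpoint. Finally, rescale $\chi$ so that $\max|\phi|=1/2$. ∎

Let $H$ be smooth and even, with $0\le H(y)\le|y|$ and $H(y)=|y|$ for $|y|\ge1/2$. Let $\psi$ be smooth, odd and bounded, with bounded derivatives, $\psi'>0$, and $\psi(x)=x$ on $[-1,1]$. Define a well followed by a pulse:
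$$V_\nu(x,s)=\begin{cases}s^2(1+s)^2|\psi(x)|^{1+\alpha}&\text{if }-1\le s\le0,\\ -f(s)\phi(s)H\big(\psi(x)/\phi(s)\big)&\text{if }f(s)\ne0,\\0&\text{otherwise.}\end{cases}$$
During the pulse, $|\partial_xV_\nu|\le C\delta^p$ and $|\partial_x^2V_\nu|\le C\delta^{-2}$. Since $p(1-\alpha)\ge2\alpha$, interpolation shows that $V_\nu$ has modulus $C_0r^\alpha$, with $C_0$ depending only on $\alpha$.

Given durations $\tau_k>0$ with $\sum_{k\ge1}\tau_k<T$ and $\eta\tau_k\le1$, put
$$a_k=\sum_{j<k}\tau_j,\qquad\ell_k=\frac{\tau_k}{L+1},\qquad b_k=a_k+\ell_k,\qquad r_k=\Big(\frac{A\ell_k^2}{C_0}\Big)^{1/(1-\alpha)},$$
$$V(x,t)=\sum_k\frac{r_k^2}{\ell_k^2}\,V_{\eta\ell_k}\Big(\frac x{r_k},\frac{t-b_k}{\ell_k}\Big). \tag{8}$$
The $k$-th term is supported in $a_k\le t\le a_{k+1}$, and it tends to zero uniformly together with its $x$-derivative. So $V$ is admissible, is even in $x$, and has modulus $Ar^\alpha$. Let $\phi_k(t)=r_k\phi((t-b_k)/\ell_k)$, where $\phi$ is taken with $\nu=\eta\ell_k$, and let $f_k=\ddot\phi_k+\eta\dot\phi_k$.

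**Proposition 2.** *The potential (8) branches into the set of all trajectories $x_\sigma=\sum_k\sigma_k\phi_k$ with $\sigma\in\{-1,1\}^{\mathbb N}$.*

*Proof.* Take minimizers $x=x_\varepsilon$ along an arbitrary sequence $\varepsilon\to0$, and let $F(t)=-\partial_xV(x(t),t)$. By (6), they are bounded in $W^{2,\infty}$. Constants may depend on $k$ but not on $\varepsilon$. By construction, for all $y$,
$$V(0,t)=0,\qquad|\partial_xV(y,t)|\le C(t-b_k)^p\quad\text{for }t\ge b_k. \tag{9}$$

Call a time $t_1$ *quiet* if, for some $t_*\le t_1$, the response $\bar x$ on $[t_*,T]$ to $F\mathbf 1_{[t_*,t_1]}$, started from the state of $x$ at $t_*$, is $O(\varepsilon^{p/2})$ on $[t_1,T]$. A time of rest is quiet, with $t_*=t_1$ and $\bar x=0$. In particular $a_1=0$ is quiet.

Assuming that $a_k$ is quiet, we prove that, along a subsequence:

- $x$ is at rest at $b_k-2\varepsilon$;
- $x\to\phi_k$ or $x\to-\phi_k$ on $[a_k,a_{k+1}]$;
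- $a_{k+1}$ is quiet.

*Exact rest.* This step uses the local energy method for dead cores [2, 3], in the form of a De Giorgi iteration. Let $t_1\ge a_k$ be quiet, and let $t_2\in[t_1+2\varepsilon,t_1+3\varepsilon]$ satisfy $t_2\le b_k-2\varepsilon$. We claim that $x$ vanishes near $t_2$.

The function $x-\bar x$ is at rest at $t_*$ and responds to $F\mathbf 1_{(t_1,T]}$. Testing its equation (3) with itself gives $\int_{t_1}^Te^{-t/\varepsilon}F(x-\bar x)\ge0$. By (9) and quietness,
$$\int_{t_1}^{b_k}e^{-(t-t_1)/\varepsilon}(-Fx)\,dt\le C\varepsilon^{1+p/2}.$$
We have $-Fx\ge0$ in the well, and $-Fx\ge c\varepsilon^2|x|^{1+\alpha}$ for $|t-t_2|\le\varepsilon$. Set
$$X(s)=x(t_2+\varepsilon s),\qquad I_j=\{|s|\le(1+2^{-j})/2\},\qquad E_j=\int_{I_j}|X|^{1+\alpha}.$$
Then $E_0\le C\varepsilon^{p/2-2}$.

Choose a cutoff $0\le\zeta\le1$ supported in $I_j$ and equal to one on $I_{j+1}$, with $|\zeta'|\le C2^j$ and $|\zeta''|\le C4^j$. With norms in $L^2(I_j)$, put
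$$N_2=\|\zeta^2X''\|,\qquad N_1=2^j\|\zeta X'\|,\qquad N_0=4^j\|X\|.$$
Testing (3) with $e^s\zeta^4X$ gives
$$N_2^2+c\varepsilon^4E_{j+1}\le C(N_2N_1+N_2N_0+N_1N_0).$$
Integration by parts gives $N_1^2\le N_2N_0+CN_1N_0$. By Young's inequality, $\varepsilon^4E_{j+1}\le CN_0^2$.

Since $X$ is uniformly bounded and Lipschitz, $\sup_{I_j}|X|^{2+\alpha}\le CE_j$. With $\vartheta=(1-\alpha)/(2+\alpha)$ we obtain
$$E_{j+1}\le C\varepsilon^{-4}16^jE_j^{1+\vartheta}.$$
By induction, $E_j\le16^{-j/\vartheta}E_0$ provided $E_0\le c\varepsilon^{4/\vartheta}$. This condition holds for small $\varepsilon$, because $p/2-2>12/(1-\alpha)>4/\vartheta$. Hence $X=0$ on $[-1/2,1/2]$, proving the claim.

Now divide $[a_k,b_k-2\varepsilon]$ into steps of length between $2\varepsilon$ and $3\varepsilon$, and apply the claim successively. After the first step $\bar x=0$, so the constants do not accumulate. Thus $x$ is at rest at $b_k-2\varepsilon$, and $x\to0$ uniformly on $[a_k,b_k]$.

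*Departure.* Translate time so that $b_k=0$, and keep the name $T$ for the horizon. Write $f,\phi$ for $f_k,\phi_k$. Let $[0,\Lambda]$ be the interval of this pulse, so that $\Lambda<T$, and let $\delta$ be the distance to its complement.

The function $X_\varepsilon(s)=\varepsilon^{-p-2}x(\varepsilon s)$ minimizes
$$J_\varepsilon(X)=\int_{-2}^{T/\varepsilon}e^{-s}\Big(\tfrac12|X''|^2+\tfrac{\varepsilon\eta}2|X'|^2+\widehat V_\varepsilon(X,s)\Big)ds$$
among functions at rest at $-2$, where $\widehat V_\varepsilon(X,s)=\varepsilon^{-2p-2}V(\varepsilon^{p+2}X,\varepsilon s)$. For $-2<s<0$, the choice of $p$ gives
$$\widehat V_\varepsilon(X_\varepsilon,s)\ge c\varepsilon^{-1}s^2|X_\varepsilon|^{1+\alpha}.$$
For $s>0$, (9) gives $|\partial_X\widehat V_\varepsilon|\le Cs^p$. Moreover $\widehat V_\varepsilon\to-f_*\phi_*H(X/\phi_*)$ pointwise, where
$$f_*=c_*s^p,\qquad\phi_*=\frac{c_*s^{p+2}}{(p+1)(p+2)},\qquad c_*>0.$$

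For functions starting at rest, two integrations by parts give the weighted Poincaré inequality $\int e^{-s}X^2\le16\int e^{-s}|X''|^2$, as in [12]. Together with $J_\varepsilon(X_\varepsilon)\le J_\varepsilon(0)=0$, it bounds both $\int e^{-s}|X_\varepsilon''|^2$ and the contribution of the well. A subsequence therefore converges, weakly in $H^2_{\rm loc}$ and strongly in $C^1_{\rm loc}$, to a function $X$ that vanishes on $[-2,0]$. The tails of the potential term are uniformly small by Cauchy–Schwarz. Hence
$$J(X):=\int_0^\infty e^{-s}\Big(\tfrac12|X''|^2-f_*\phi_*H(X/\phi_*)\Big)ds\le\liminf J_\varepsilon(X_\varepsilon).$$

Let $X_*$ vanish for $s\le0$, be at rest at $0$, and satisfy $X_*''(s)=\int_0^\infty re^{-r}f_*(s+r)\,dr$ for $s>0$. For $Y$ at rest at $0$, Fubini's theorem gives
$$J^+(Y):=\int_0^\infty e^{-s}\big(\tfrac12|Y''|^2-f_*Y\big)=\int_0^\infty e^{-s}\big(\tfrac12|Y''|^2-X_*''Y''\big).$$
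So $X_*$ is the unique minimizer of $J^+$. Also $X_*\ge\phi_*$, and therefore $J_\varepsilon(X_*)\to J(X_*)=J^+(X_*)$.

Take $Y$ at rest at $0$ with $Y''=|X''|$. Then $Y\ge|X|$, and
$$J^+(Y)\le J(X)\le J^+(X_*).$$
Equality must hold throughout, so $|X|=Y=X_*$. Since $X_*>0$ on $(0,\infty)$, we have $X=\pm X_*$. By symmetry assume the plus sign.

On $[0,\Lambda]$, we have $F=f$ wherever $f=0$, and wherever $|x|\le r_k$ and $x/\phi\ge1/2$. In particular $F=f$ wherever $|x-\phi|\le|\phi|/2$. Put
$$\bar t=\inf\big(\{t\in[\varepsilon,\Lambda]:F(t)\ne f(t)\}\cup\{\Lambda\}\big).$$
The convergence $X_\varepsilon\to X_*\ge\phi_*$ shows that $\bar t/\varepsilon\to\infty$. It also gives $|x(0)|+\varepsilon|\dot x(0)|\le C\varepsilon^{p+2}$.

*Tracking.* Let $\phi_\lambda$ solve $\ddot\phi_\lambda+\lambda\dot\phi_\lambda=f$ and vanish for $t\le0$. If $\eta=0$, then $\phi_\lambda=\phi$. If $\eta>0$, then property 4 of Lemma 3 and $\eta-\lambda=O(\varepsilon)$ give
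$$-\lambda\phi_\lambda(t)=\dot\phi_\lambda(t)=e^{-\lambda t}\int e^{\lambda s}f(s)\,ds=O(\varepsilon^{p+2})\qquad(t\ge\Lambda).$$
The difference $\Delta=\phi_\lambda-\phi$ solves $\ddot\Delta+\lambda\dot\Delta=(\eta-\lambda)\dot\phi$. Integrating from the nearer endpoint of the pulse gives $|\Delta|+|\dot\Delta|\le C\varepsilon(\delta+\varepsilon)^{p+1}$.

The function $\xi=K\star\phi_\lambda$ solves $\ddot\xi+\lambda\dot\xi=K\star f$. By (5), Lemma 3 and $\delta(t+r)\le\delta(t)+r$,
$$|\xi-\phi|+\varepsilon|\dot\xi|\le C\varepsilon(\delta+\varepsilon)^{p+1}\quad\text{on }[0,T]. \tag{10}$$

Suppose that $\bar t\le\Lambda-\sqrt\varepsilon$ along a subsequence, and put $\bar\delta=\delta(\bar t)$. Then $\bar\delta/\varepsilon\to\infty$. By continuity, $\bar t\in\operatorname{supp}f$ and
$$|x-\phi|(\bar t)\ge|\phi(\bar t)|/2\ge c\bar\delta^{p+2}.$$
On the other hand, (4) gives
$$|x-\xi|(\bar t)\le C\varepsilon^{p+1}\bar t+\int_0^{\bar t}(\bar t-t)\,(K\star|F-f|)(t)\,dt.$$
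The first term covers the initial states and the exponentially small boundary term. The defect $|F-f|$ is $O(\varepsilon^p)$ on $[0,\varepsilon]$, which contributes at most $C\varepsilon^{p+1}\bar t$. It vanishes on $(\varepsilon,\bar t)$. By (5), the remaining part contributes at most
$$C\varepsilon\int_0^\infty e^{-r/(2\varepsilon)}|F-f|(\bar t+r)\,dr\le C\varepsilon^2\bar\delta^p,$$
because the defect is at most $C(\bar\delta+r)^p$ for $r\le\sqrt\varepsilon$ and is bounded afterwards. With (10), this yields
$$\bar\delta^{p+2}\le C\varepsilon^{p+1}\bar t+C\varepsilon\bar\delta^{p+1}.$$
Either $\bar t=\bar\delta$ or $\bar\delta\ge\sqrt\varepsilon$. In both cases the right side is $o(\bar\delta^{p+2})$, a contradiction.

Thus $\bar t>\Lambda-\sqrt\varepsilon$, and so $|F-f|\le C\varepsilon^{p/2}$ on $[0,\Lambda]$. By (4), $x\to\phi$ there.

Let $\bar x$ respond to $F\mathbf 1_{[0,\Lambda]}$, starting from the state of $x$ at $0$, and put $w=\bar x-\xi$. Subtracting the equation for $\xi$ from (4) gives
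$$\|\dot w\|_\infty\le C\varepsilon^{p/2}+\varepsilon\eta\big(\|\dot w\|_\infty+|\dot\xi(T)|\big).$$
By (10), it follows that $w=O(\varepsilon^{p/2})$ and that $\bar x=O(\varepsilon^{p/2})$ on $[\Lambda,T]$. The end of the pulse is therefore quiet, which completes the induction.

*Reflections.* Return to the original time variable. A diagonal subsequence converges in $C^1$ to a function equal to some $x_\sigma$ on $[0,\sum_k\tau_k]$. It is at rest at the end of this interval and feels no force afterwards. Hence it equals $x_\sigma$ on all of $[0,T]$.

Fix $k$. Far enough along this subsequence, $x_\varepsilon$ is at rest at $b_1-2\varepsilon,\dots,b_k-2\varepsilon$. Since $V$ is even, changing the sign of $x_\varepsilon$ from any of these times onwards gives another minimizer. We can thus prescribe the first $k$ signs of the limit arbitrarily. Since $r_k\to0$, it follows that $\operatorname{dist}(x_{\sigma'},M_\varepsilon)\to0$ along the subsequence, for every $\sigma'$. The set $\{x_\sigma\}$ is compact and the original sequence was arbitrary, so Hausdorff convergence follows. ∎

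We now quantify anticipation. For $0<t_0<T$ and $r>0$, consider families of signals $v_1,\dots,v_N$ that coincide on $[0,t_0]$ and satisfy
$$\|q-q'\|_{t_0}\ge r\qquad\text{whenever }q\in\mathcal L(v_i),\ q'\in\mathcal L(v_j),\ i\ne j.$$
Let $\mathsf A(U;t_0,r)$ be the supremum of $\log_2N$ over these families. For a causal limit it is zero.

**Theorem 2.** *Put $\Omega=t_0\sqrt A\,r^{-(1-\alpha)/2}$. There are constants $c_\alpha,C_\alpha>0$, depending only on $\alpha$, such that the following hold.*

*(a) Every admissible $U$ on $\mathbb R^n$ with modulus $\omega$ satisfies $\mathsf A(U;t_0,r)\le20\,n\Omega$.*

*(b) If $n\ge3$ and $\Omega\ge C_\alpha(1+\eta t_0)$, some such $U$ satisfies $\mathsf A(U;t_0,r)\ge c_\alpha n\Omega$. The signals can be chosen smooth, and for each of them the whole family of minimizers converges.*

*Proof. Upper bound.* Put $\varrho=r/5$ and $\mu^2=A\varrho^{\alpha-1}$, so that $As^\alpha\le\mu^2(s+\varrho)$ for all $s\ge0$. On $[0,t_0]$, all the trajectories concerned solve the same equation (1). The Euclidean distance $d$ between two of them, in the variables $(q,\dot q/\mu)$, satisfies $\dot d\le\mu(d+\varrho)$ almost everywhere. If $d\le\varrho$ at some time, then $d\le(2e-1)\varrho<r$ for the next $1/\mu$ units of time.

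By volume comparison, a subset of $\mathbb R^{2n}$ of diameter at most $5\varrho$ splits into at most $21^{2n}$ sets of diameter at most $\varrho$. Start with a single class of trajectories, and split every class in this way at each multiple of $1/\mu$. We end with at most $21^{2nt_0\mu}$ classes, each of diameter less than $r$ in $\|\cdot\|_{t_0}$. Finally, $t_0\mu\le\sqrt5\,\Omega$ and $2\sqrt5\log_221<20$.

*Lower bound.* Let $l=n-2$. In each of $l$ coordinates, use (8) with $A$ replaced by $\frac12Al^{-(1-\alpha)/2}$. By Hölder's inequality, the sum has modulus $\omega/2$. Take $\tau_1=\dots=\tau_J=t_0/J$, with the remaining durations sufficiently small. Then
$$r_1=\dots=r_J=c\,l^{-1/2}\,r\,(\Omega/J)^{2/(1-\alpha)}.$$
Choose $J=\lfloor c'\Omega\rfloor$, with $c'$ depending only on $\alpha$ and small enough that $r_1\sqrt l\ge2r$. For large $C_\alpha$, the hypothesis ensures $J\ge1$ and $\eta t_0/J\le1$.

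By the Gilbert–Varshamov bound [5], there are at least $2^{c''l}$ words in $\{-1,1\}^l$ with pairwise Hamming distance at least $l/4$, where $c''>0$ is absolute. Use any of these words as the signs of each of the first $J$ pulses, and fix all later signs. This gives at least $2^{c''lJ}$ trajectories, at mutual distance at least $r_1\sqrt l/2\ge r$ on $[0,t_0]$.

Pair each trajectory with a different smooth signal vanishing on $[0,t_0]$, and let $\mathcal R$ be the finite set of pairs. Propositions 1 and 2 and Remark 1 give the conclusion. ∎

The potential in Theorem 2(b) depends on the resolution. The last result uses a single potential for all resolutions.

For $\beta>0$, let $\mathcal S_\beta$ be the set of scalar signals in the unit ball of the Hölder space $C^\beta([0,T])$ that vanish on $[0,t_0]$. For integer $\beta$ we mean $C^{\beta-1,1}$. This set is compact in the supremum norm. By Kolmogorov and Tikhomirov [7], the logarithms of its covering and packing numbers at small scales $r$ are comparable to $r^{-1/\beta}$.

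**Theorem 3.** *Consider the estimate*
$$\|v-v'\|_T\le C\|q-q'\|_{t_0}^{\theta}\qquad\text{for all }v,v'\in\mathcal S_\beta,\ q\in\mathcal L(v),\ q'\in\mathcal L(v'). \tag{11}$$
*If $0<\theta<\beta(1-\alpha)/2$, it holds for some $C$ and some admissible $U$ on $\mathbb R^3$ with modulus $\omega$. If $\theta>\beta(1-\alpha)/2$, it fails for every $C$ and every admissible $U$ with modulus $\omega$, in every dimension.*

*Proof. Construction.* For $j\ge1$, cover $\mathcal S_\beta$ by $2^{n_j}$ compact sets of diameter at most $2^{-j}$, where $1\le n_j\le C2^{j/\beta}$. Intersect these covers successively. This divides every piece of level $j-1$ into $2^{n_j}$ nonempty compact pieces, allowing overlaps and repetitions. Successive blocks of $n_j$ signs then define a continuous surjection $\pi:\{-1,1\}^{\mathbb N}\to\mathcal S_\beta$. Since $n_1+\dots+n_j\le C2^{j/\beta}$, we have $\|\pi(\sigma)-\pi(\sigma')\|_T\le Ck^{-\beta}$ when $\sigma$ and $\sigma'$ first differ at place $k$.

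Use (8) with $A/2$ in place of $A$, and with $\tau_k=ck^{-\beta(1-\alpha)/(2\theta)}$. For small $c$ we have $\sum_k\tau_k\le t_0$ and $\eta\tau_k\le1$. If $\sigma$ and $\sigma'$ differ at place $k$, then
$$\|x_\sigma-x_{\sigma'}\|_{t_0}\ge r_k=c'k^{-\beta/\theta}.$$
Propositions 1 and 2, with $\mathcal R=\{(x_\sigma,\pi(\sigma))\}$, give (11).

*Obstruction.* Under (11), an $r$-separated family in $\mathcal S_\beta$ has limits that are $(r/C)^{1/\theta}$-separated on $[0,t_0]$. Theorem 2(a) gives $r^{-1/\beta}\le C'r^{-(1-\alpha)/(2\theta)}$ for all small $r$. Hence $\theta\le\beta(1-\alpha)/2$. ∎

When $\beta>2/(1-\alpha)$ we may take $\theta=1$. The signal is then a Lipschitz function of the weights observed before it begins.

## 5 Conclusions

The extension begun in [4] yields causal learning laws under the Osgood condition of Theorem 1, and under no weaker modulus of continuity of the force. In particular, the $C^1$ regularity that suffices for the autonomous theory of [8] is not enough. Dissipation and smoothness of the signal do not help. The limits in our examples satisfy Newton's law and the Cauchy conditions, yet they carry as much information about the future as the size of the solution set permits, up to a constant factor.

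The examples rely on exact symmetries, and we make no claim about generic potentials. We have not settled the endpoint $\theta=\beta(1-\alpha)/2$ in Theorem 3, or whether Theorem 2(b) holds for $n\le2$.
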